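# Spectral Separators: Clustering Minor-Free Graphs at a Cost Independent of Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer eigensolvers delete the edges between clusters and use the eigenpairs of the clusters to approximate the $k$ dominant eigenpairs of a graph. Existing guarantees need the cut to be small compared with an eigengap or with $k$, and on a large mesh it is neither. We ask whether a good clustering exists anyway. We prove that it does for every planar graph, and every graph excluding a fixed minor, with arbitrary nonnegative weights. For each $k$, the vertices can be ordered so that cutting the order into any $c\le k$ intervals changes the spectrum above $\lambda_{k+1}$ by a total of $O(\sqrt{ck})(\lambda_1-\lambda_{k+1})$. The squared sines of the principal angles between the dominant subspaces sum to $O(\sqrt{ck}\log(2k/c))$, on average over the spectral cutoff. Thus the $\sqrt n$ of the planar separator theorem becomes $\sqrt k$, with constants that depend only on the excluded minor. Both rates are optimal, and the theorem fails if no minor is excluded or if negative weights are allowed.

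## 1 Introduction

The multi-scale eigensolver MSEIGS of Si, Shin, Dhillon and Parlett [15] writes the matrix of a graph as $A=D+\Delta$, where $D$ keeps the edges inside $c$ clusters. The dominant eigenvectors of $D$ either initialize block Lanczos or, under early termination, are returned as the answer. Si et al. justify this with the Davis–Kahan theorem [5], which bounds the principal angles by $\|\Delta\|_2$ divided by a gap. However, cutting a single unweighted edge already gives $\|\Delta\|_2\ge1$, while the top $k$ eigenvalues of an $n$-vertex grid lie in an interval of length $O(k/n)$. Counting cut edges does not help either when $k\ll\sqrt n$, since every bisection of the grid cuts $\Omega(\sqrt n)$ of them.

This leaves a basic question. *Which graphs can be divided into equal clusters without much damage to their top $k$ eigenpairs, however large $n$ is compared with $k$?* For graph classes with arbitrary nonnegative weights, we show that the dividing line is an excluded minor, and we determine the optimal error.

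The key idea is to measure a vertex set by how much its deletion changes a resolvent. In this measure a loop-erased random walk is cheap, however many vertices it has. Cheap paths define a metric in which the resolvent decays exponentially, and therefore most level sets of a distance function are cheap too. One can then always either connect two sets cheaply or separate them cheaply. An excluded minor limits how often the first alternative can occur.

Our results are structural. The clustering can be found in randomized polynomial time, but the construction uses dense linear algebra and the dominant subspace itself, and we do not claim a faster eigensolver.

Section 2 discusses earlier work. Section 3 states the single-level and multi-scale theorems, Section 4 shows that they are sharp, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

Planar graphs have balanced separators of size $O(\sqrt n)$ [13], and so do graphs with no $K_h$ minor [1]. The optimal size $O(h\sqrt n)$ was recently obtained by Conroy, Le and Spalding-Jamieson [4]. Combined with eigenvalue interlacing, these theorems give our eigenvalue bound with $\sqrt{cn}$ in place of $\sqrt{ck}$, which is informative only for $k\gg\sqrt{cn}$. Coarse separators [2] are measured by covering numbers, but their bounds also grow with $n$.

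Two lines of work give guarantees that depend only on a dimension. Lee, Oveis Gharan and Trevisan [11] find, in a minor-free graph, $(1-\delta)k$ disjointly supported vectors whose Rayleigh quotients are at most $O_{h,\delta}(1)$ times the $k$-th normalized Laplacian eigenvalue. This loses a constant factor and does not approximate the eigenspace, whereas our average error tends to zero with $c/k$. Li and Schild [12] use random spanning trees to preserve the Laplacian pseudoinverse on a $k$-dimensional subspace by a minor with $O(k\log k/\varepsilon^2)$ edges. Their output is a contracted and reweighted graph, and it does not control the diagonal blocks of the original matrix. The eigenvalue bounds for minor-free graphs in [8, 9] concern the size of eigenvalues rather than their stability under cutting.

Our proofs borrow several ideas. Growing a clique minor around a heavy component is the scheme of Alon, Seymour and Thomas [1]. The determinant and loop formulas for loop-erased walks are classical [10, 16]. Our decay estimate is of Combes–Thomas type [3, 7], in a different metric. The logarithm in our lower bound, and the Fourier identity behind it, are familiar from the entanglement of free fermions [6, 17].

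## 3 Spectral Separators

A *graph matrix* is a symmetric $n\times n$ matrix $A$ with nonnegative off-diagonal entries and arbitrary diagonal. Weighted adjacency matrices, normalized affinity matrices and negated Laplacians are examples. Its graph $G$ on the vertex set $V$ has an edge $xy$ whenever $x\ne y$ and $A_{xy}\neq0$. We write $A[H]$ for the principal submatrix on $H\subseteq V$, and we assume $h\ge2$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. This order is algebraic, and it agrees with the order by magnitude used in [15] when $A\succeq0$. Given a partition of $V$ into clusters, let $D$ be the block diagonal part of $A$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. Let $U_j$ and $\Omega_j$ hold $j$ dominant orthonormal eigenvectors of $A$ and $D$. As in MSEIGS, each column of $\Omega_j$ is supported on one cluster.

Fix a target rank $k<n$, and put $\theta=\lambda_{k+1}$ and $\Lambda=\lambda_1-\theta$. We measure the damage done by the partition with

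$$\mathrm{val}(D)=\sum_{i=1}^n\big|(\lambda_i-\theta)_+-(\mu_i-\theta)_+\big|,\qquad \mathrm{ang}(D)=\sum_{j=1}^k(\lambda_j-\lambda_{j+1})\,\|\sin\Theta(\Omega_j,U_j)\|_F^2 .$$

Both vanish if $\Lambda=0$, so assume $\Lambda>0$. Then $\mathrm{ang}(D)/\Lambda$ is the mean of $\|\sin\Theta(\Omega_j,U_j)\|_F^2$ when $j$ counts the eigenvalues of $A$ above a uniformly random cutoff in $[\theta,\lambda_1]$. The trivial bound on both errors is of order $k\Lambda$.

Minimizing $\|\Delta\|_F$, as suggested in [15], can do no better than this trivial bound. For $k\ge2$, take two paths on $2k$ vertices with edge weights $k$. Join corresponding odd vertices by unit edges, and give the even vertices diagonal entry $-\tau$. The unique minimum bisection separates the two paths. As $\tau\to\infty$, the top $2k$ eigenvalues of $A$ tend to $\pm1$ and those of $D$ tend to $0$, so $\mathrm{val}(D)/\Lambda\to k$. We therefore need a different notion of a cheap cut.

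### 3.1 Single-level division

Set $M=I+(\lambda_1I-A)/\Lambda$. For $H\subseteq V$, let $R_H$ be $M[H]^{-1}$ padded with zeros. Deleting a set $S$ changes the resolvent $R_V$ by the positive semidefinite matrix $R_V-R_{V\setminus S}$. Our first theorem finds separators for which this change has two parts, one of small trace and one of small norm on average.

**Theorem 3.1.** *Let $M\succeq I$ be symmetric with nonpositive off-diagonal entries, and suppose its graph $G$ has no $K_h$ minor. For all vertex weights $\rho\ge0$ and every integer $L\ge1$, there are disjoint sets $F,S_1,\dots,S_L$ such that, for each $j$, every component of $G-(F\cup S_j)$ has weight at most $(1-\frac1{4h})\rho(V)$, and*

$$\operatorname{tr}(R_V-R_{V\setminus F})\le8h^4L,\qquad \sum_{j=1}^L\big(R_{V\setminus F}-R_{V\setminus(F\cup S_j)}\big)\preceq29I .$$

*The sets can be found with an expected polynomial number of real operations.*

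The proof is in Appendix 6.2. Now let $0\preceq W\preceq I$ have trace $m$. If $m\ge h^4$, take $L=\lceil\sqrt m/h^2\rceil$. For the best of the sets $S=F\cup S_j$,

$$\operatorname{tr}W(R_V-R_{V\setminus S})\le8h^4L+29m/L\le45h^2\sqrt m. \tag{1}$$

If $m<h^4$, the final bound holds with $S=V$. Hence every $k$-dimensional subspace admits a balanced separator that costs it only $O(\sqrt k)$. Letting $M\to I$ with $W=I$ recovers the classical $O_h(\sqrt n)$ separator theorem.

### 3.2 Multi-scale division

We apply (1) recursively, balancing the diagonal of $W$ instead of the number of vertices.

**Algorithm 1:** Order$(H)$

> **Input:** a vertex set $H$, and the matrices $M$ and $W$.
> **Output:** an ordering of $H$.
> 1. Let $m(H)=\operatorname{tr}W[H]$. If $m(H)<h^4$, set $S(H)=H$.
> 2. Otherwise let $S(H)$ be the separator in (1) for $M[H]$, $W[H]$ and $\rho(x)=W_{xx}$.
> 3. Concatenate Order$(H')$ over the components $H'$ of $G[H\setminus S(H)]$, and append $S(H)$.

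**Theorem 3.2.** *Let $M$ be as in Theorem 3.1, and let $0\preceq W\preceq I$ have trace $k$. For every partition of* Order$(V)$ *into $c$ intervals, there is a set $S$ that meets all edges between different intervals and satisfies*

$$\operatorname{tr}W(R_V-R_{V\setminus S})\le800h^3\sqrt{ck}.$$

The proof is in Appendix 6.3. Taking $W=U_kU_k^T$ leads to our main result.

**Theorem 3.3.** *Let $A$ be a graph matrix whose graph has no $K_h$ minor, and let $k<n$. There is an ordering of the vertices such that, for all $c\le k$, every partition into $c$ intervals satisfies*

$$\mathrm{val}(D)\le Ch^3\sqrt{ck}\;\Lambda,\qquad \mathrm{ang}(D)\le Ch^3\sqrt{ck}\,\log(2k/c)\;\Lambda,$$

*where $C$ is an absolute constant.*

The proof is in Appendix 6.4. The cluster sizes may be prescribed freely. Since one ordering serves all $c$, repeated splitting gives a balanced hierarchy in which every level obeys both bounds.

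**Early termination.** For every symmetric $A$ and every partition,

$$\|(A-\theta I)_+-(D-\theta I)_+\|_F^2\le2\Lambda\,\mathrm{val}(D). \tag{2}$$

Indeed, call the two positive parts $X$ and $Y$. Since $Y\succeq0$ is block diagonal, $\operatorname{tr}XY\ge\operatorname{tr}(A-\theta I)Y=\operatorname{tr}Y^2$. The left side of (2) is therefore at most $\operatorname{tr}X^2-\operatorname{tr}Y^2$, and both matrices have norm at most $\Lambda$. So Theorem 3.3 also bounds the error of a low-rank approximation assembled from the clusters alone.

**Sparse bases.** For $0<\varepsilon\le1/2$, take $c=\lceil\varepsilon^2k\rceil$ nearly equal intervals. Then $\Omega_k$ has $O(n/\varepsilon^2)$ nonzero entries, whatever $k$ is, compared with up to $nk$ for $U_k$. The two errors are $O_h(\varepsilon)k\Lambda$ and $O_h(\varepsilon\log(1/\varepsilon))k\Lambda$.

## 4 Sharpness Results

We write $\gtrsim$ and $\lesssim$ for inequalities up to absolute constants. First, both rates are optimal, including the logarithm, already for one unweighted graph with no $K_8$ minor.

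**Theorem 4.1.** *There is a constant $C_0$ with the following property. Let $A$ be the adjacency matrix of the $N\times N$ toroidal grid, with $n=N^2$, $c\ge2$ and $C_0c\le k\le n/C_0$. Every partition into clusters of size at most $n/c$ has*

$$\mathrm{val}(D)\gtrsim\sqrt{ck}\,\Lambda,\qquad\mathrm{ang}(D)\gtrsim\sqrt{ck}\,\log(k/c)\,\Lambda .$$

Second, neither hypothesis of Theorem 3.3 can be dropped.

**Theorem 4.2.** *For infinitely many $k$ there are matrices $A$ with $\Lambda>0$ for which every ordering has a partition into two intervals with $\mathrm{val}(D)\gtrsim k\Lambda$. One may take $A$ to be*

*(i) a graph matrix supported on any given graph that has a $K_{k+1}$ minor, or*

*(ii) a symmetric matrix with a planar graph and off-diagonal entries of both signs.*

The proofs are in Appendices 6.5 and 6.6. Together with Theorem 3.3, part (i) gives a dichotomy. Over the graph matrices supported on a class of graphs, the worst two-interval error $\mathrm{val}(D)/\Lambda$ of the best ordering is $O(\sqrt k)$ if the class excludes a minor. Otherwise it is not even $o(k)$.

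## 5 Conclusions

For the top $k$ eigenpairs, cutting a nonnegatively weighted minor-free graph costs about as much as cutting a minor-free graph on $k$ vertices. The clusterings that multi-scale eigensolvers need therefore exist for these graphs without any gap or community structure.

Two questions remain. One is to find such a clustering in nearly linear time. The other concerns the scale $\Lambda$, which makes our bounds weak when $\lambda_1$ is a far outlier. We do not know whether it can be replaced by the mean of $\lambda_i-\theta$ over $i\le\sqrt{ck}$.

## 6 Appendix

### 6.1 A metric from loop-erased walks

Let $M\succeq I$ be symmetric with nonpositive off-diagonal entries. No minor is excluded in this subsection. Put $R=M^{-1}$ and $R'=(M-\frac12I)^{-1}$.

Write $M=bI-N$ with $b=\lambda_{\max}(M)$. Then $N$ is entrywise nonnegative and $0\preceq N\preceq(b-1)I$. By the Neumann series, $R'$ and all $R_H$ are entrywise nonnegative. The Perron vectors of $N$ on the components of $G$ form a vector $\varphi>0$ with $M\varphi\ge\varphi$. Hence, entrywise,

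$$R'\varphi\le2\varphi,\qquad M[H]\,\varphi|_H\ge0\quad\text{for all }H. \tag{3}$$

Define the *cost* of a vertex set by $\kappa(S)=\log\det R'[S]-\log\det R[S]$, with $\kappa(\emptyset)=0$.

**Lemma 6.1.** *The cost is monotone and subadditive, $\kappa(\{v\})<1$ for every vertex $v$, and $\operatorname{tr}(R-R_{V\setminus S})\le2\kappa(S)$.*

*Proof.* Jacobi's identity $\det R[S]=\det M[V\setminus S]/\det M$, and its analogue for $R'$, give $\kappa(S)=\int_0^{1/2}\psi(t)\,dt$, where

$$\psi(t)=\operatorname{tr}(M-tI)^{-1}-\operatorname{tr}(M[V\setminus S]-tI)^{-1}=\sum_{j\ge0}\frac{\operatorname{tr}N^j-\operatorname{tr}N[V\setminus S]^j}{(b-t)^{j+1}}.$$

Each numerator is the total weight of the closed $j$-step walks that meet $S$, so it is monotone and subadditive in $S$. Also $\psi$ is nondecreasing, so $\kappa(S)\ge\psi(0)/2$. Finally, $R'\preceq2R$ gives $\kappa(\{v\})\le\log2$. □

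For a simple path $\gamma$, let $w(\gamma)$ be the product of $-M_{uv}$ over its edges. For distinct $x,y\in H$, block inversion gives

$$(R_H)_{xy}=(R_H)_{xx}\sum_{u\in H\setminus x}(-M_{xu})(R_{H\setminus x})_{uy}. \tag{4}$$

Iterate (4), using $(R_H)_{xx}=\det M[H\setminus x]/\det M[H]$. The determinants telescope, and Jacobi's identity yields

$$(R_H)_{xy}=\sum_{\gamma:x\to y,\ \gamma\subseteq H}w(\gamma)\det R_H[\gamma].$$

The same identities hold for $M-\frac12I$. So for $x,y$ in one component of $G$,

$$\nu_{xy}(\gamma)=w(\gamma)\det R'[\gamma]/R'_{xy}$$

is a probability distribution on simple paths from $x$ to $y$. It is the law of a loop-erased walk, and the recursion (4) samples it one vertex at a time. Since $0\preceq R_H\preceq R$, we have $\det R_H[\gamma]\le\det R[\gamma]=e^{-\kappa(\gamma)}\det R'[\gamma]$. Therefore

$$(R_H)_{xy}\le R'_{xy}\sum_{\gamma\subseteq H}\nu_{xy}(\gamma)e^{-\kappa(\gamma)}. \tag{5}$$

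Draw $4nL^2$ independent paths from each $\nu_{xy}$. Let $\mathcal P$ consist of their subpaths, in both directions, and all single vertices. The *length* of a walk is the minimum of $\sum_i\kappa(\gamma_i)$ over all ways to split its vertex sequence into consecutive blocks $\gamma_i\in\mathcal P$. Lemma 6.1 gives the following properties.

- A single vertex has length less than $1$.
- A contiguous subwalk is no longer than the whole walk.
- Length is subadditive when walks are joined by an edge or at a common endpoint.
- The vertex set of a walk has cost at most the length of the walk.

Let $d_H(x,y)$ be the least length of a walk from $x$ to $y$ inside $H$, or $\infty$ if there is none. It can be computed by a shortest-path search over $\mathcal P$.

**Lemma 6.2.** *With probability at least $1-e^{-n}$, for all $H\subseteq V$ and $x,y\in H$,*

$$(R_H)_{xy}\le\big(e^{-d_H(x,y)}+L^{-2}\big)R'_{xy}.$$

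*Proof.* Fix $H$, and fix $x,y$ in one component of $G$, since otherwise both sides vanish. List the paths from $x$ to $y$ in $H$ by increasing cost. If their total $\nu_{xy}$-mass is below $L^{-2}$, then (5) suffices.

Otherwise take the shortest initial segment of the list with mass at least $L^{-2}$, and let $\gamma^*$ be its last path. With probability at least $1-e^{-4n}$, some path of the segment is sampled, and then $d_H(x,y)\le\kappa(\gamma^*)$. In the sum in (5), the paths before $\gamma^*$ contribute less than $L^{-2}$, and the others contribute at most $e^{-\kappa(\gamma^*)}$. A union bound over at most $2^nn^2\le e^{3n}$ triples finishes the proof. □

### 6.2 Proof of Theorem 3.1

*Proof.* Fix $\mathcal P$ satisfying Lemma 6.2. Put $m=\rho(V)$ and $T=4h^2L$.

**Step 1: choosing $F$.** Call a set $C$ *cheap* if $\kappa(C)\le hT$. For $B$ disjoint from $C$, the *collar* of $C$ in $B$ consists of the $x\in B$ that are joined to a neighbor of $C$ by a walk inside $B$ of length at most $L$. Call $C$ *thin for $B$* if this collar has weight at most $m/(4h^2)$. Thinness persists when $B$ shrinks.

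A *configuration* is a set $B$ together with a family of disjoint, connected, pairwise adjacent subsets of $V\setminus B$. We require that the family cover all neighbors of $B$ outside $B$, and that each member be cheap or thin for $B$. The family has fewer than $h$ members because $G$ has no $K_h$ minor.

We maintain a configuration with set $B'$ and the following invariant. If $F$ is the union of the cheap members and $X=V\setminus(B'\cup F)$, then

$$\rho(X)\le\big(1-\tfrac1{2h}\big)m. \tag{6}$$

Start with $B'=V$ and the empty family. Suppose $G[B']$ has a component $B$ of weight greater than $m/2$. Discard the members with no neighbor in $B$. The remaining members $C_1,\dots,C_p$ form a configuration with $B$. For $x\in B$, let $f_i(x)$ be the $d_B$-distance from $x$ to the set of neighbors of $C_i$ in $B$.

*Case 1: some $x\in B$ has $f_i(x)\le T$ for all $i$.* This includes the case $p=0$. Let $C$ consist of $x$ and the vertices of $p$ walks witnessing these inequalities. Then $C$ is connected, cheap, and adjacent to every $C_i$. Add it to the family and set $B'=B\setminus C$. Now $X\subseteq V\setminus B$, so (6) holds.

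*Case 2: there is no such $x$.* Then $\rho\{f_i>T\}\ge\rho(B)/p>m/(2h)$ for some $i$. Consider the $4h^2$ disjoint shells $\{r<f_i\le r+L\}$, where $r=1+tL$ and $0\le t<4h^2$. Choose one of weight at most $m/(4h^2)$. Set $B'=\{x\in B:f_i(x)>r\}$, and add $B\setminus B'$ to $C_i$.

The enlarged $C_i$ is connected, by the subwalk property. Since $r\ge1$, it has absorbed all neighbors of the old $C_i$ in $B$. Any of its neighbors in $B'$ is therefore adjacent to a vertex with $f_i\le r$. So its collar in $B'$ lies in the chosen shell, and it is thin. Since $r\le T$, we have $\rho(B')>m/(2h)$, and (6) holds.

In both cases we obtain a configuration with $B'\subsetneq B$. After at most $n$ rounds, every component of $G[B']$ has weight at most $m/2$. At that point $\kappa(F)\le h\cdot hT=4h^4L$, and Lemma 6.1 gives the trace bound.

**Step 2: choosing the $S_j$.** Let $H=V\setminus F=X\cup B'$. Define

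$$f(x)=\min\{d_H(X,x),\,L+1\},\qquad S_j=\{x\in H:j\le f(x)<j+1\}.$$

Then $|f(x)-f(y)|\le d_H(x,y)$, and $f$ changes by less than $1$ along an edge. So each component of $G[H\setminus S_j]$ lies in $\{f\ge j+1\}$ or in $\{f<j\}$.

Since $f<1$ on $X$, a component of the first kind lies in $B'$ and has weight at most $m/2$. For the second kind, take $x\in B'$ with $f(x)<j\le L$, and follow a shortest walk in $H$ from $x$ to $X$. Its first vertex outside $B'$ belongs to a member of the family. That member is not cheap, because the walk avoids $F$. Hence it is thin, and $x$ lies in its collar. By (6),

$$\rho\{f<j\}\le\big(1-\tfrac1{2h}\big)m+h\cdot\frac m{4h^2}=\big(1-\tfrac1{4h}\big)m.$$

**Step 3: the norm bound.** Index all matrices and vectors by $H$, and put $\bar d=\min\{d_H,2\log L\}$. Lemma 6.2 and (3) give

$$\sum_y(R_H)_{xy}\,e^{\bar d(x,y)}\varphi_y\le4\varphi_x. \tag{7}$$

Let $K_j=R_H-R_{H\setminus S_j}$, and write $K_j=\Gamma R_H$ with $\Gamma=I-R_{H\setminus S_j}M[H]$. The columns of $\Gamma$ outside $S_j$ vanish, and its other columns are nonnegative. By (3), $\Gamma\varphi\le\varphi$. We also have $0\le K_j\le R_H$ entrywise.

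Let $g_j(x)=\min\{\operatorname{dist}(f(x),[j,j+1]),\,2\log L\}$. This function vanishes on $S_j$ and satisfies $|g_j(x)-g_j(y)|\le\bar d(x,y)$. We apply (7) twice, first at the vertices of $S_j$ and then at $x$:

$$\sum_y(K_j)_{xy}e^{g_j(y)}\varphi_y\le\sum_{v\in S_j}\Gamma_{xv}\cdot4\varphi_v\le4\varphi_x,$$

$$\sum_y(K_j)_{xy}e^{-g_j(y)}\varphi_y\le e^{-g_j(x)}\sum_y(R_H)_{xy}e^{\bar d(x,y)}\varphi_y\le4e^{-g_j(x)}\varphi_x.$$

By Cauchy–Schwarz, $(K_j\varphi)_x\le4e^{-g_j(x)/2}\varphi_x$. Moreover,

$$\sum_{j=1}^Le^{-g_j(x)/2}\le1+\frac2{1-e^{-1/2}}+L\cdot\frac1L<7.1 .$$

The symmetric nonnegative matrix $K=\sum_jK_j$ thus satisfies $K\varphi\le29\varphi$ with $\varphi>0$. Hence $\|K\|_2\le29$.

Every step takes polynomial time. The conclusion can be checked directly, and we resample $\mathcal P$ if it fails. □

### 6.3 Proof of Theorem 3.2

*Proof.* The sets $H$ on which Algorithm 1 is called form a tree, and each is an interval of the ordering. Call $H$ *split* if it is not contained in one cluster, and let $S$ be the union of $S(H)$ over the split nodes. Then $V\setminus S$ is the union of the maximal unsplit nodes. These are pairwise nonadjacent, so $S$ meets every edge between clusters.

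For each node, $R_{H\setminus S(H)}$ is the sum of $R_{H'}$ over its children $H'$. Telescoping and applying (1),

$$\operatorname{tr}W(R_V-R_{V\setminus S})=\sum_{H\text{ split}}\operatorname{tr}W(R_H-R_{H\setminus S(H)})\le45h^2\sum_{H\text{ split}}\sqrt{m(H)}.$$

Let $\beta=1-\frac1{4h}\ge\frac78$. A child of $H$ has $m(H')\le\beta m(H)$, so the nodes with $k\beta^{i+1}<m(H)\le k\beta^i$ are pairwise disjoint. There are at most $\beta^{-i-1}$ of them, and fewer than $c$ are split. Summing separately over $\beta^{-i}\le c$ and $\beta^{-i}>c$,

$$\sum_{H\text{ split}}\sqrt{m(H)}\le\sqrt k\sum_{i\ge0}\beta^{i/2}\min\{c,\beta^{-i-1}\}\le\frac{1+\beta^{-1}}{1-\sqrt\beta}\sqrt{ck}\le\frac{120}7h\sqrt{ck}.$$

Finally, $45\cdot120/7<800$. □

### 6.4 Proof of Theorem 3.3

For a symmetric matrix $Z$, let $P_Z(t)$ be its spectral projector onto $(t,\infty)$. Define the pseudometric

$$\delta(Z,Z')=\Big(\int_0^\infty\|P_Z(t)-P_{Z'}(t)\|_F^2\,dt\Big)^{1/2}.$$

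It depends only on the positive parts of its arguments.

*Proof.* Shift and scale $A$ so that $\theta=0$ and $\Lambda=1$. Then $M=2I-A$. Apply Theorem 3.2 with $W=U_kU_k^T$, and put $\sigma=3200h^3\sqrt{ck}$. The resulting set $S$ satisfies $A[V\setminus S]=D[V\setminus S]$. Let $B$ be this common submatrix, padded with zeros, and let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B_+$. By interlacing, $b_i\le(\lambda_i)_+$ and $b_i\le(\mu_i)_+$. In particular, $b_i=0$ for $i>k$.

Let $r(t)=1/(2-t)$. Since $W$ is a projector,

$$\sum_{i\le k}\big(r(b_i)-\tfrac12\big)=\operatorname{tr}\big(R_{V\setminus S}-\tfrac12I\big)_+\ge\operatorname{tr}W\big(R_{V\setminus S}-\tfrac12I\big)\ge\sum_{i\le k}\big(r(\lambda_i)-\tfrac12\big)-\frac\sigma4 .$$

As $r'\ge1/4$ on $[0,1]$, we obtain $\operatorname{tr}A_+-\operatorname{tr}B_+\le\sigma$. The projector $P_D(0)$ is block diagonal, so $\operatorname{tr}D_+=\operatorname{tr}P_D(0)A\le\operatorname{tr}A_+$. Hence $\operatorname{tr}D_+-\operatorname{tr}B_+\le\sigma$ as well. Comparing both spectra with the $b_i$ gives $\mathrm{val}(D)\le2\sigma$.

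For $t\in(\lambda_{j+1},\lambda_j)$ we have $P_A(t)=U_jU_j^T$, and one of the ranges of $\Omega_j$ and $P_D(t)$ contains the other. Also,

$$\|\sin\Theta(\Omega_j,U_j)\|_F=\|(I-\Omega_j\Omega_j^T)U_j\|_F=\|(I-U_jU_j^T)\Omega_j\|_F .$$

According to the direction of the containment, this is at most $\|(I-P_D(t))P_A(t)\|_F$ or at most $\|(I-P_A(t))P_D(t)\|_F$. Both are at most $\|P_A(t)-P_D(t)\|_F$. Integrating over $t$ and applying Lemma 6.4 to $A$ and to $D$,

$$\mathrm{ang}(D)\le\delta(A,D)^2\le2\delta(A,B)^2+2\delta(D,B)^2\lesssim\sigma\log(2+k/\sigma)\lesssim\sigma\log(2k/c).\qquad\square$$

It remains to prove the perturbation bound, which we do in two lemmas.

**Lemma 6.3.** *If $0\preceq Y\preceq X\preceq I$, $\operatorname{rank}Y\le k$ and $\operatorname{tr}(X-Y)\le\sigma$, then $\delta(X,Y)^2\lesssim\sigma\log(2+k/\sigma)$.*

*Proof.* Take orthonormal eigenpairs $(a_i,u_i)$ of $X$ and $(b_j,v_j)$ of $Y$, with $b_j=0$ for $j>k$. Then

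$$\delta(X,Y)^2=\sum_{i,j}|a_i-b_j|\,(u_i^Tv_j)^2 .$$

The terms with $j>k$ sum to $\sum_{j>k}v_j^T(X-Y)v_j\le\sigma$. By the identity $|z|=\frac1\pi\int_0^\infty|e^{\mathrm i\tau z}-1|^2\tau^{-2}d\tau$, the other terms sum to $\frac1\pi\int_0^\infty J(\tau)\tau^{-2}d\tau$, where

$$J(\tau)=\sum_{j\le k}\|(e^{\mathrm i\tau X}-e^{\mathrm i\tau Y})v_j\|^2 .$$

Clearly $J\le4k$. Duhamel's formula gives $\|e^{\mathrm i\tau X}-e^{\mathrm i\tau Y}\|\le\tau\|X-Y\|$ in both the Frobenius and trace norms. Combined with $\|Z\|_F^2\le\|Z\|_2\|Z\|_{\mathrm{tr}}$, this yields $J\le\tau^2\sigma$ and $J\le2\tau\sigma$. Split the integral at $1$ and at $2+k/\sigma$. It is at most $\sigma+2\sigma\log(2+k/\sigma)+4\sigma$. □

**Lemma 6.4.** *Let $Z\preceq I$ be symmetric, and let $B$ be a principal submatrix of $Z$ padded with zeros. If $\operatorname{rank}B_+\le k$ and $\operatorname{tr}Z_+-\operatorname{tr}B_+\le\sigma$, then $\delta(Z,B)^2\lesssim\sigma\log(2+k/\sigma)$.*

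*Proof.* Put $X=Z_+$, $T=X^{1/2}$, $Q=P_B(0)$, $Y_1=QXQ$ and $Y_2=TQT$. Then $B_+=QZQ\preceq Y_1$ and $Y_2\preceq X$, while $\operatorname{tr}Y_1=\operatorname{tr}Y_2$. Hence

$$\operatorname{tr}(X-Y_2)+\operatorname{tr}(Y_1-B_+)\le\sigma .$$

Lemma 6.3 bounds $\delta(X,Y_2)$ and $\delta(Y_1,B_+)$. We finish by showing $\delta(Y_1,Y_2)^2\le4\sigma$.

Take a singular value decomposition $TQ=\sum_j\sqrt{s_j}\,w_jv_j^T$ with $s_j>0$. Then $Y_1=\sum_js_jv_jv_j^T$ and $Y_2=\sum_js_jw_jw_j^T$. For $t>0$,

$$\|P_{Y_1}(t)-P_{Y_2}(t)\|_F^2=2\sum_{s_j>t}\|(I-P_{Y_1}(t))w_j\|^2\le2\sum_{s_j>t}\|w_j-v_j\|^2 .$$

Integrating and using $Tv_j=\sqrt{s_j}\,w_j$,

$$\delta(Y_1,Y_2)^2\le4\sum_js_j(1-v_j^Tw_j)=4\big(\operatorname{tr}Y_1-\operatorname{tr}TY_1^{1/2}\big).$$

Since $(QTQ)^2\preceq Y_1$ and the square root is operator monotone, $QTQ\preceq Y_1^{1/2}$. Therefore

$$\operatorname{tr}TY_1^{1/2}\ge\|QTQ\|_F^2\ge\|TQ\|_F^2-\|(I-Q)T\|_F^2=\operatorname{tr}Y_1-\operatorname{tr}(X-Y_2)\ge\operatorname{tr}Y_1-\sigma.\qquad\square$$

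### 6.5 Proof of Theorem 4.1

Let $\mathrm{off}(X)$ be the sum of $X_{xy}^2$ over ordered pairs $x,y$ in different clusters. The matrices $(D-\theta I)_+$ and $\Omega_j\Omega_j^T$ are block diagonal, and $2\|\sin\Theta(\Omega_j,U_j)\|_F^2=\|U_jU_j^T-\Omega_j\Omega_j^T\|_F^2$. With (2), this gives, for every symmetric $A$,

$$\mathrm{val}(D)\ge\frac{\mathrm{off}((A-\theta I)_+)}{2\Lambda},\qquad\mathrm{ang}(D)\ge\frac12\int_\theta^{\lambda_1}\mathrm{off}(P_A(t))\,dt. \tag{8}$$

*Proof.* Put $K=\sqrt k$, and let $|\eta|$ be the $\ell_\infty$ distance from $\eta\in\mathbb Z_N^2$ to $0$.

**The spectrum.** The eigenvalues are $\lambda(\eta)=2\cos(2\pi\eta_1/N)+2\cos(2\pi\eta_2/N)$, and $4-\lambda(\eta)$ is comparable to $|\eta|^2/N^2$. Hence $a(\eta)=(\lambda(\eta)-\theta)_+$ satisfies $\|a\|_1\gtrsim\Lambda k$ and vanishes for $|\eta|>C_1K$, with $C_1$ absolute. Write $a_\xi=a(\cdot+\xi)$. We claim that

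$$\|a-a_\xi\|_1\gtrsim\Lambda K\min\{|\xi|,K\}. \tag{9}$$

For $|\xi|>2C_1K$ the two supports are disjoint, and (9) follows. For smaller $\xi\neq0$, choose an integer $j$ with $2C_1K<j|\xi|\le4C_1K\le N/2$, and use $\|a-a_{j\xi}\|_1\le j\|a-a_\xi\|_1$.

**The partition.** Let $q(z)$ be the fraction of vertices $x$ for which $x$ and $x+z$ lie in different clusters. This function is even and subadditive. Moreover, $1-q$ is the sum of the normalized autocorrelations of the cluster indicators. So there is a random frequency $\xi$ with $1-q(z)=\mathbb E\cos(2\pi\,\xi\cdot z/N)$. For any function $g$, Parseval's identity gives

$$\mathrm{off}(g(A))=n\sum_zq(z)\,g(A)_{0z}^2=\tfrac12\,\mathbb E\sum_\eta\big(g(\lambda(\eta))-g(\lambda(\eta+\xi))\big)^2. \tag{10}$$

Let $b=\lceil N\sqrt{2/c}\rceil\le N$. The box $\{0,\dots,b-1\}^2$ has at least twice as many points as any cluster, so $q(z)\ge1/2$ for some $z$ in it.

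For $2\le\ell\le b$, let $\bar q_\ell$ be the mean of $q(re_1)+q(re_2)$ over $0\le r<\ell$. Averaging $q(re_i)\le q(r'e_i)+q((r-r')e_i)$ over $0\le r'<\ell$ shows that $q(re_i)\le3\bar q_\ell$ for $0\le r<\ell$. The point $z$ is a sum of $O(b/\ell)$ such steps, so $\bar q_\ell\gtrsim\ell/b$. On the other hand, $\bar q_\ell\lesssim\mathbb E\min\{1,|\xi|^2\ell^2/N^2\}$. With $u=N/\ell$, we conclude that

$$\mathbb E\min\{u,|\xi|^2/u\}\gtrsim\sqrt c .$$

Let $\ell$ range over the powers of two in $[N/K,b]$. There are $\gtrsim\log(k/c)$ of them, and the corresponding minima sum to $O(\min\{|\xi|,K\})$. Summing over these $\ell$, and separately using only the smallest one, gives

$$\mathbb E\min\{|\xi|,K\}\gtrsim\sqrt c\,\log(k/c),\qquad\mathbb E\big[\min\{|\xi|,K\}^2\big]\gtrsim\sqrt{ck}. \tag{11}$$

**Conclusion.** Combine (8)–(11), noting that $a-a_\xi$ has at most $2k$ nonzero entries:

$$\mathrm{ang}(D)\ge\tfrac14\mathbb E\|a-a_\xi\|_1\gtrsim\Lambda\sqrt{ck}\log(k/c),$$

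$$\mathrm{val}(D)\ge\frac{\mathbb E\|a-a_\xi\|_2^2}{4\Lambda}\ge\frac{\mathbb E\|a-a_\xi\|_1^2}{8k\Lambda}\gtrsim\Lambda\sqrt{ck}.\qquad\square$$

### 6.6 Proof of Theorem 4.2

*Proof.* Let $Z$ be the adjacency matrix of a 3-regular expander on $k+1$ vertices, with Laplacian gap at least an absolute constant $\alpha\in(0,1]$. Its least eigenvalue $\theta_0$ lies in $[-3,-1]$. In each case we construct matrices $A$, on a fixed vertex set, for which

$$\Lambda\to3-\theta_0,\qquad(A-\theta I)_+\to X=J(Z-\theta_0I)J^T .$$

Here the columns of $J$ are the normalized indicators of disjoint sets $C_1,\dots,C_{k+1}$.

This suffices for the following reason. For a prefix of an ordering, let $p_i$ be the fraction of $C_i$ that it contains. Some prefix has mean $\bar p$ within $1/(k+1)$ of $1/2$. For the corresponding partition,

$$\mathrm{off}(X)=\sum_{i,j}(Z-\theta_0I)_{ij}^2\,(p_i+p_j-2p_ip_j)\ge2\sum_ip_i(1-p_i)+2\sum_{\text{edges }ij}(p_i-p_j)^2 .$$

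The last sum is at least $\alpha\sum_i(p_i-\bar p)^2$. Hence $\mathrm{off}(X)\ge2\alpha(k+1)\bar p(1-\bar p)\gtrsim k$. By (8), $\mathrm{val}(D)\gtrsim k\Lambda$ once $A$ is close enough to the limit.

Both constructions take $A=A_0-\tau T$, where $T\succeq0$ has a kernel of dimension $k+1$. As $\tau\to\infty$, the part of $A$ on its top $k+1$ eigenvectors converges to the compression of $A_0$ to $\ker T$, and the other eigenvalues tend to $-\infty$.

(i) Let the $C_i$ be the branch sets of the minor. Let $T$ be the direct sum of the Laplacians of the graphs $G[C_i]$ and the identity on the remaining vertices. For each edge $ij$ of the expander, let $A_0$ give weight $\sqrt{|C_i||C_j|}$ to one edge between $C_i$ and $C_j$. Then $A$ is a graph matrix, $\ker T$ is the range of $J$, and $J^TA_0J=Z$.

(ii) We use a linear version of the standard crossover gadget [14]. Orient the expander and draw it in the plane with simple crossings. Put a new vertex at each crossing and on each of the resulting edge segments. Identify vertices with coordinates, and write $x_i$ for the original ones. Impose the following linear constraints.

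- On the first segment $v$ of an edge leaving $i$, require $v=\varepsilon x_i$.
- At a crossing $z$ with incoming segments $u,v$ and respective continuations $u',v'$, require $z=u+v$, $z=u+v'$ and $z=u'+v$.

Let $T$ be the matrix of the sum of the squared residuals of these constraints. Its graph adds to the drawing only edges between cyclically consecutive neighbors of a crossing, so planarity is preserved. On $\ker T$ the $x_i$ are free, every segment of an edge leaving $i$ carries the value $\varepsilon x_i$, and each crossing carries the sum of two such values.

For each oriented edge $ij$, let $A_0$ join its last segment to $j$ with weight $1/\varepsilon$. This edge is already in the drawing. The quadratic form of $A_0$ on $\ker T$ is $x^TZx$. Letting $\tau\to\infty$ and then $\varepsilon\to0$ gives the required limit, with $C_i=\{i\}$. □
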